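# Linear States Suffice in Recursive Computation: Matching Every Bounded-Memory Compressor on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing what a recursive model should store is a joint optimization over arbitrary nonlinear maps at all of its interfaces. We show that on Gaussian data, linear states computed from the covariance come close to the optimum. For every Gaussian sequence, two sweeps produce a linear recurrence with $R$ coordinates whose excess log loss is at most $(R+1)/(R+1-2b)$ times that of **every** predictor storing $b$ nats. The competitor may be nonlinear, randomized, time-varying and computationally unbounded. The factor does not depend on length, dimension, mixing or conditioning. For stationary state-space processes, the recurrence can be taken time-invariant. On branching Gaussian predictive trees whose interface correlations are bounded away from one, a single sweep of width $O(b/\varepsilon^2)$ is within a factor $2+\varepsilon$ of every such compressor, at all depths and degrees. Width of order $b$ is necessary, and greedy minimization of local predictive deficiency can be arbitrarily bad.

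## 1 Introduction

Recurrent predictors and tree-structured encoders replace their input by a small state, combine it with new information, and compress again. Wang et al. (2026) bound the resulting error at the root by a sum of local predictive deficiencies. They estimate these deficiencies with finitely many tests and linear readouts, under an assumption that the tests cover what matters. This leaves the optimization question open. Can a tractable criterion find states nearly as good as the best recursive compressor of bounded memory?

The question is difficult even for Gaussian data. Canonical correlation analysis solves a single compression (Chechik et al., 2005), but one nonlinear update destroys Gaussianity at every later interface. In related Gaussian problems with imperfect recall, nonlinear strategies beat linear ones by unbounded factors (Witsenhausen, 1968; Mitter and Sahai, 1999). Even the search for the best linear filter of a given order is nonconvex (Bernstein and Hyland, 1985).

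**Predictive shrinkage.** Our construction removes the same amount of information from each leading canonical direction. The removed information is spread so evenly that no small state, linear or not, can recover much of it. Equal shrinkage is the idea behind Frequent Directions (Liberty, 2013). Here we apply it to the *predictive tests*, moving against the direction of computation. In that direction, Gaussian strong data processing controls arbitrary nonlinear states.

We obtain three results.

1. *Sequences.* We construct $R$-dimensional tests that measure the loss of all bounded-memory compressors up to a fixed factor, and a linear state with zero deficiency on those tests (Theorem 3).
2. *Shared weights.* A time-invariant recurrence attains the same factor for stationary state-space processes (Theorem 4).
3. *Trees.* A one-pass rule attains, up to a constant, any root guarantee that the bound of Wang et al. can certify for a bounded-memory compressor (Theorem 5 and Corollary 6).

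Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Preliminaries and Problem Formulation

### 2.1 Recursive Compression Setup

**Recursive setting.** Fix a finite rooted tree in which every internal node $v$ has two children $v_1,v_2$. The leaves carry disjoint, possibly empty blocks of a centered Gaussian vector with positive definite covariance. Write $X_v$ for the data below $v$. A set $\mathcal C$ of internal non-root nodes marks the *interfaces*. Logarithms are natural.

A *compressor* $W$ sets $W_v=X_v$ at leaves and forms $U_v=(W_{v_1},W_{v_2})$ at internal nodes. Outside $\mathcal C$ it sets $W_v=U_v$. On $\mathcal C$, the state $W_v$ is any measurable function of $U_v$ and independent private randomness, with values in a standard Borel space.

**Definition 2.1.** A compressor has *budget $b$* if $I(X_v;W_v)\le b$ for all $v\in\mathcal C$. It is *Gaussian* if each interface applies a linear map and adds independent Gaussian noise. It is *linear of width $R$* if each interface applies a linear map with at most $R$ rows.

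Any network whose states fit in $\beta$ bits has budget $\beta\log2$.

**Predictive task.** The *regret* of a compressor is the predictive information missing when states meet:
$$
D(W)=\sum_{v\text{ internal}}\big[I(X_{v_1};X_{v_2})-I(W_{v_1};W_{v_2})\big].
$$
Each summand is nonnegative. We use two instances of this setting.

**Sequences.** For $X_1,\dots,X_N$, start from an empty state and let $W_t$ compress $U_t=(W_{t-1},X_t)$. Then
$$
D(W)=\sum_{t=1}^{N-1}I(X_{\le t};X_{t+1}\mid W_t).
$$
This is the cumulative log loss of the best readout from $W$, minus that of the Bayes predictor with unlimited memory.

**Gaussian predictive trees.** This is the Gaussian case of the model of Wang et al., with empty context. Jointly Gaussian events $Y_a$ are Markov on a rooted tree of arbitrary degrees. The root target $Y_\rho$ has positive definite covariance.

Each non-root node $a$ has an input $\xi_a$, equal to a linear function of $S_a=(Y_a,Y_{\mathrm{pa}(a)})$ plus independent nondegenerate Gaussian noise. It compresses $\xi_a$ together with its children's states. Let $W_{\rm top}$ be the tuple of states reaching the root.

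To make the tree binary, replace $a$ by a sequence of merges. Start from an empty leaf, add the children one at a time, and then add $\xi_a$. Only the last merge is an interface. At the root, use $Y_\rho$ as the last leaf.

Let $\theta<1$ be the largest canonical correlation, over non-root $a$, between $Y_{\mathrm{pa}(a)}$ and the inputs in the subtree of $a$. If each $\xi_a$ depends only on $Y_a$, then $\theta$ is at most the largest canonical correlation across an edge.

### 2.2 Regret and Local Deficiency

Process the internal nodes in a fixed order, children before parents. The *frontier* consists of the leaves and computed states not yet merged. When $U_v$ has been formed, let $O_v$ denote the rest of the frontier.

**Proposition 1.** Every compressor satisfies
$$
D(W)=\sum_{v\in\mathcal C}I(U_v;O_v\mid W_v).
$$
On a Gaussian predictive tree, with $\xi$ the collection of all inputs,
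$$
I(Y_\rho;\xi\mid W_{\rm top})\le D(W)\le\sum_{a\ne\rho}I(S_a;U_a\mid W_a).
$$

Thus regret lies between the root loss and the total local deficiency of Wang et al.

## 3 Compression by Predictive Shrinkage

### 3.1 The Shrinkage Map

Let $(A,V)$ be jointly Gaussian with finite mutual information. Let $V_i$ be the unit-variance canonical variates of $V$, with canonical correlations $\rho_1\ge\rho_2\ge\cdots$, padded by zeros. Define the *canonical informations* and the threshold by
$$
\iota_i=-\tfrac12\log(1-\rho_i^2),\qquad \lambda=\iota_{R+1}.
$$
For each $i$ with $\iota_i>\lambda$, take fresh standard normal noise $N_i$ and put
$$
B_i=\gamma_iV_i+\sqrt{1-\gamma_i^2}\,N_i,
\qquad 1-\gamma_i^2\rho_i^2=e^{2\lambda}(1-\rho_i^2).
$$
We write $B=\operatorname{Shrink}_R(V;A)$. It has at most $R$ coordinates.

For jointly Gaussian $W$ and $A$, let $e(W;A)$ be the sum of their squared canonical correlations.

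**Lemma 2 (Small states recover little).** Let $\Delta=I(A;V\mid B)$.

- **(a)** $\Delta\ge(R+1)\lambda$.
- **(b)** If $W-A-V-B$ is a Markov chain, then $I(W;V\mid B)\le2\lambda\, I(W;A)$.
- **(c)** If in addition $(W,A)$ is jointly Gaussian, then $I(W;V\mid B)\le\lambda\, e(W;A)$.
- **(d)** If $G\in\mathbb R^r$ is jointly Gaussian with $(A,V,B)$, then $I(A;V\mid B,G)\ge\Delta-r\lambda$.

### 3.2 Sequences

> **Algorithm 1: Two sweeps**
>
> 1. Let $B_N$ be empty. For $t=N-1,\dots,1$, set $V_t=(X_{t+1},B_{t+1})$ and $B_t=\operatorname{Shrink}_R(V_t;X_{\le t})$. Record the threshold $\lambda_t$ and the loss $\Delta_t$.
> 2. Let $Z_0$ be empty. For $t=1,\dots,N-1$, set $Z_t=\mathbb E[B_t\mid Z_{t-1},X_t]$.

Both sweeps operate on covariance matrices, using one canonical correlation analysis and one regression per time step. The tests $B_t$ serve only to compute coefficients. The output is a deterministic, causal, linear recurrence of width $R$.

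**Theorem 3 (Linear states match all bounded-memory predictors).** Let $R+1>2b$ and put
$$
c=\frac{R+1}{R+1-2b}.
$$
For every Gaussian sequence and every compressor $W$ of budget $b$,
$$
D(W)\le\sum_t\Delta_t+\sum_t I(B_t;U_t\mid W_t)\le c\,D(W). \tag{1}
$$
The output of Algorithm 1 satisfies
$$
\boxed{D(Z)\le\sum_t\Delta_t\le c\,D(W).} \tag{2}
$$

In particular, $\lceil2b(1+1/\varepsilon)\rceil$ coordinates give a factor $1+\varepsilon$.

Inequality (1) supplies test coverage without a coverage assumption. The tests are fixed before any compressor is chosen, and (1) holds even for compressors trained against them. Inequality (2) also gives a computable lower bound on the regret of every finite-memory predictor.

The coefficients of $Z$ may vary with time. For stationary state-space processes they can be shared.

**Theorem 4 (Shared weights).** Let $(X_t)$ be centered, stationary and Gaussian, with a rational spectral density that is positive definite on the unit circle. Let $D_N^\star(b)$ be the infimum of the regret on $X_1,\dots,X_N$ over all compressors of budget $b$.

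For $R+1>2b$ and every $\varepsilon>0$, there is a time-invariant linear recurrence of width $R$, started at zero and with a fixed linear Gaussian readout, whose cumulative excess log loss $L_N$ satisfies
$$
\limsup_N\frac{L_N}{N}\le c\,\liminf_N\frac{D_N^\star(b)}{N}+\varepsilon .
$$

### 3.3 Branching Computation

> **Algorithm 2: One upward sweep**
>
> 1. Process nodes children first. At each interface set $Z_v^\circ=\operatorname{Shrink}_R(U_v;O_v)$, using the frontier of this noisy computation.
> 2. Keep the resulting linear maps and delete the added noise. Call the result $Z$.

Each interface solves one canonical correlation problem and is never revisited.

**Theorem 5 (Trees).** For every linear compressor $G$ of width $r\le R$,
$$
D(Z)\le\frac{R+1}{R+1-r}\,D(G). \tag{3}
$$
For every compressor $W$ of budget $b$, provided $R+1>w$,
$$
D(Z)\le\kappa\left(1-\sqrt{\frac{w}{R+1}}\right)^{-2}D(W) \tag{4}
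$$
in each of the following cases.

- **(i)** The data form a Gaussian predictive tree, $\kappa=2$ and $w=2b/(1-\theta^2)$.
- **(ii)** The Gaussian law is arbitrary, every internal non-root node is an interface, $\kappa=1$ and $w=2b(1+2\log_2n)$, where $n$ is the number of leaves.

Proposition 1, Pinsker's inequality and Jensen's inequality turn case (i) into a root guarantee.

**Corollary 6 (Root prediction).** In case (i), for every compressor $W$ of budget $b$,
$$
\mathbb E\,\mathrm{TV}\big(\mathcal L(Y_\rho\mid\xi),\mathcal L(Y_\rho\mid Z_{\rm top})\big)
\le\frac{\big\{\sum_{a\ne\rho}I(S_a;U_a\mid W_a)\big\}^{1/2}}{1-\sqrt{w/(R+1)}}.
$$

The left side concerns one explicit linear compressor. The right side may be minimized over all nonlinear compressors of budget $b$.

### 3.4 Necessity

**Proposition 7.** Let $R\ge1$.

- **(a)** If linear width $R$ is within a factor $C\ge1$ of budget $b$ on all Gaussian sequences, then $R\ge b/\log(2C)$.
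- **(b)** Consider the greedy rule that minimizes $I(S_a;U_a\mid Z_a)$ over linear maps of width $R$ at each node in turn. There are Gaussian predictive trees on which its root loss tends to infinity, while a linear compressor of width one has regret tending to zero.

## 4 Conclusion

On Gaussian sequences, a recursive state need only preserve the prediction of a short vector of tests, obtained by shrinking the future one step at a time. A linear state does so exactly, and this makes it competitive with every bounded-memory predictor. On branching trees, an upward sweep gives a corresponding guarantee.

**Limitations.** The data are Gaussian and their covariance is known. The theorems compare real linear coordinates with a budget in nats; we do not analyze numerical precision. Regret counts prediction at every merge, so we do not claim optimality against compressors judged only at the root. On trees, we do not know whether the factor two in case (i) is needed, or whether the dependence on both $\theta$ and $\log n$ can be removed at once.

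# Appendix

## A Related Work

Canonical variates have long been used to build and reduce linear state-space models (Akaike, 1975; Desai and Pal, 1984). Bernstein and Hyland (1985) give necessary conditions for an optimal reduced-order estimator, and Schmidt et al. (2023) truncate the Kalman covariance at each step. These works do not bound the loss relative to the best filter of a given order. We know of no earlier guarantee of this kind, uniform over Gaussian sequences, against nonlinear finite-memory predictors.

Linear Gaussian schemes are optimal for sequential rate-distortion (Tanaka et al., 2017). That problem limits communication and lets the decoder retain its whole history. Fox and Tishby (2016) also charge for memory, and analyze linear Gaussian controllers. Braverman et al. (2020) and Feng and Meng (2026) prove memory lower bounds for discrete sources. Li et al. (2014) reduce turnstile streaming algorithms to linear sketches, using correctness on very long worst-case streams. Our comparison concerns expected loss under one given distribution.

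Three proof ideas come from elsewhere.

- Equal shrinkage and the form of the ratio in (3) come from Frequent Directions (Liberty, 2013; Ghashami et al., 2016), which compares a matrix sketch with low-rank projections.
- Matching a nonlinear encoder's error covariance by a Gaussian channel is a standard method for the CEO problem (Ekrem and Ulukus, 2014).
- The matrix metric in Section B.4 was used for Kalman recursions by Bougerol (1993).

The new steps are the backward tests with identity (6), the treatment of merges in Lemma 8, and the recursively realizable Gaussian replacement in Lemma 9.

## B Theoretical Results and Proofs

### B.1 Proof of Proposition 1

Track the total correlation of the frontier: the relative entropy of its joint law with respect to the product of its marginals. By the chain rule it starts at $\sum_vI(X_{v_1};X_{v_2})<\infty$. It ends at zero.

A merge lowers it by $I(W_{v_1};W_{v_2})$. A compression lowers it by
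$$
I(U_v;O_v)-I(W_v;O_v)=I(U_v;O_v\mid W_v).
$$
Adding these changes proves the identity.

On a predictive tree, the root loss is the last summand in the definition of $D$. At the interface of $a$, the rest of the frontier is independent of $(U_a,W_a)$ given $S_a$. Conditional data processing gives the upper bound. ∎

### B.2 Proof of Lemma 2

**Part (a).** In canonical coordinates the triples $(A_i,V_i,B_i)$ are independent, and $I(A_i;B_i)=(\iota_i-\lambda)_+$. Given $B$, the canonical informations of $(A,V)$ are therefore $\min(\iota_i,\lambda)$. The first $R+1$ equal $\lambda$, which proves (a). This also shows that
$$
\operatorname{Cov}(A\mid V)\succeq e^{-2\lambda}\operatorname{Cov}(A\mid B). \tag{5}
$$

**Part (b).** We use a standard consequence of the Gaussian logarithmic Sobolev inequality (Bakry et al., 2014, Chapter 5). If $\nu$ is standard Gaussian in any dimension and $P_\sigma$ is the channel $x\mapsto N(\sigma x,(1-\sigma^2)I)$, then for every law $\mu$,
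$$
\mathrm{KL}(\mu P_\sigma\|\nu)\le\sigma^2\,\mathrm{KL}(\mu\|\nu).
$$
Condition on $B$ and whiten $A$. The channel from $A$ to $V$ can then be simulated from $P_\sigma$ with $\sigma^2=1-e^{-2\lambda}$. Apply the inequality to the law of $A$ given $(W,B)$ and average:
$$
I(W;V\mid B)\le(1-e^{-2\lambda})I(W;A\mid B)\le2\lambda\, I(W;A).
$$
This argument uses only that the conditional canonical informations are at most $\lambda$.

**Part (c).** Whiten $A$ and $W$. Write $W=LA+N$, where $N$ is independent noise of covariance $\Xi=I-LL^\top$. Put
$$
M_s=e^{-2s}L\operatorname{Cov}(A\mid B)L^\top,\qquad f(s)=\tfrac12\log\det(M_s+\Xi).
$$
By (5), $I(W;V\mid B)\le f(0)-f(\lambda)$. For $s\ge0$ we have $0\prec M_s+\Xi\preceq I$, so
$$
-f'(s)=\operatorname{tr}\big[I-\Xi(M_s+\Xi)^{-1}\big]\le\operatorname{tr}(I-\Xi)=e(W;A).
$$
Integrating proves (c).

**Part (d).** Let $V'$ collect the linear functionals of $V$ that are uncorrelated with $G$ given $B$. They form a subspace of codimension at most $r$, and they are independent of $G$ given $B$. Hence
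$$
I(A;V\mid B,G)\ge I(A;V'\mid B,G)=I(A,G;V'\mid B)\ge I(A;V'\mid B).
$$
By Cauchy interlacing, the last quantity is at least $\sum_{i>r}\min(\iota_i,\lambda)\ge\Delta-r\lambda$. ∎

### B.3 Proof of Theorem 3

**Step 1: An exact decomposition.** Let $W$ be any compressor, with randomness independent of the noise in the tests. Then $W_t-X_{\le t}-V_t-B_t$ is a Markov chain. Define
$$
\Phi_t=I(X_{\le t};B_t\mid W_t),\qquad
\Phi_t^-=I(X_{\le t};B_t\mid U_t).
$$
We have $\Phi_t-\Phi_t^-=I(B_t;U_t\mid W_t)$ and $\Phi_1^-=\Phi_N^-=0$.

Expand $I(X_{\le t};V_t\mid W_t)$ in two ways. First use $V_t=(X_{t+1},B_{t+1})$, and then use that $B_t$ is generated from $V_t$. This gives
$$
I(X_{\le t};X_{t+1}\mid W_t)+\Phi_{t+1}^-
=\Phi_t+\Delta_t-I(W_t;V_t\mid B_t). \tag{6}
$$
Summing over $t$,
$$
D(W)=\sum_{t=1}^{N-1}\big[\Delta_t-I(W_t;V_t\mid B_t)+I(B_t;U_t\mid W_t)\big]. \tag{7}
$$

**Step 2: Bounded memory.** If $W$ has budget $b$, Lemma 2(a,b) gives
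$$
0\le I(W_t;V_t\mid B_t)\le2b\lambda_t\le\frac{2b}{R+1}\Delta_t.
$$
Substituting in (7) proves (1), and hence the second inequality in (2).

**Step 3: The linear state.** For jointly Gaussian variables, the conditional mean is sufficient. Thus $I(B_t;Z_{t-1},X_t\mid Z_t)=0$. Applying (7) to $Z$ gives $D(Z)\le\sum_t\Delta_t$. ∎

### B.4 Proof of Theorem 4

In this subsection, $X_{\le t}$ denotes the infinite past. The process has the standard innovations representation
$$
X_{t+1}=Hs_t+\epsilon_{t+1},\qquad s_{t+1}=As_t+KX_{t+1}.
$$
Here $A$ is stable, and $\epsilon_{t+1}\sim N(0,\Omega)$ is independent of the past, with $\Omega\succ0$. Restrict to the support of $s_t$ and normalize so that $\operatorname{Cov}(s_t)=I$.

**Step 1: The test recursion.** Put $M=H^\top\Omega^{-1}H$. Suppose $B_{t+1}$ observes $s_{t+1}$ through independent Gaussian noise, with $\operatorname{Cov}(s_{t+1}\mid B_{t+1})^{-1}=\Pi$. Then $V_t=(X_{t+1},B_{t+1})$ gives $s_t$ the posterior precision
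$$
F(\Pi)=I+M+A^\top(\Pi-I)A.
$$
Write its eigenvalues as $e^{2\iota_i}$, in decreasing order, and pad the $\iota_i$ by zeros.

Fix $\eta\in(0,1)$. For $\lambda\ge0$, let $T_\lambda(\Pi)$ have the same eigenvectors, with each $\iota_i$ replaced by $(1-\eta)(\iota_i-\lambda)_+$. The map $F$ is monotone and fixes
$$
\bar\Pi=I+\sum_{j\ge0}(A^\top)^jMA^j.
$$
Hence $T_\lambda$ preserves the compact set $\{I\preceq\Pi\preceq\bar\Pi\}$. On this set, every $\iota_i$ is at most $E:=\frac12\log\|\bar\Pi\|$.

**Step 2: A fixed point.** Use the Riemannian metric with length element $\|\Pi^{-1/2}\,d\Pi\,\Pi^{-1/2}\|_F$. Since
$$
A(I+M)^{-1}A^\top=\operatorname{Cov}(s_{t+1}\mid X_{t+1})\preceq I,
$$
we have $A^\top A\preceq I+M$. Thus $F(\Pi)\succeq A^\top\Pi A$, and the matrix $\Pi^{1/2}AF(\Pi)^{-1/2}$ has norm at most one. It follows that $F$ is nonexpansive.

Now let $h$ be smooth and $(1-\eta)$-Lipschitz. In an eigenbasis with log-eigenvalues $x_i$, the map $\Pi\mapsto\exp h(\log\Pi)$ multiplies the $(i,j)$ entry of the normalized tangent by
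$$
\frac{\sinh((h(x_i)-h(x_j))/2)}{\sinh((x_i-x_j)/2)}.
$$
This has modulus at most $1-\eta$. By approximation, the contraction bound extends to Lipschitz $h$. Therefore $T_\lambda$ is a $(1-\eta)$-contraction, and its fixed point $\Pi_\lambda$ is continuous in $\lambda$.

The intermediate value theorem gives $\lambda\in[0,E]$ with $\lambda=\iota_{R+1}(F(\Pi_\lambda))$. For this value, $\Pi_\lambda-I$ has rank at most $R$.

**Step 3: Stationary tests.** Add noise to the canonical variates of $V_t$ as prescribed by $T_\lambda$, and rescale. This defines a fixed channel $V_t\to B_t$ and a matrix $C$ with at most $R$ rows, satisfying $C^\top C=\Pi_\lambda-I$.

Start from $B_N=Cs_N$ plus independent standard noise, and apply the channel backward. The fixed-point property gives $B_t\mid X_{\le t}\sim N(Cs_t,I)$ for all $0\le t\le N$. Every retained variate receives positive noise, so $(V_t,B_t)$ is nondegenerate.

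The loss $\Delta=I(X_{\le t};V_t\mid B_t)$ does not depend on $t$ and is at least $(R+1)\lambda$. The conditional canonical informations are at most $\lambda+\eta E$.

Apply (6), together with the proof of Lemma 2(b) for the chain $W_t-s_t-V_t-B_t$. The boundary terms are bounded. So is the total difference between finite-past and infinite-past regret, because the past and future share $\frac12\log\det\bar\Pi$ nats. We obtain
$$
D_N^\star(b)\ge N(\Delta/c-2b\eta E)-O(1). \tag{8}
$$

**Step 4: The predictor.** Let $Q$ be the time-invariant state-space model that generates $(X_{t+1},B_{t+1})$ from $B_t$ using the conditional law of $V_t$ given $B_t$.

Started from the marginal law of $B_0$, this model is stationary. Its filtering covariances therefore decrease to a fixed point $\Sigma$ of the Kalman recursion. Nondegeneracy gives
$$
\Sigma\succeq\operatorname{Cov}(B_{t+1}\mid B_t,X_{t+1})\succ0.
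$$
Restart $Q$ from $N(0,\Sigma)$. Its Kalman predictor is now time-invariant, starts at zero and has width at most $R$.

Let $P$ be the true law of the data and tests. Data processing and the chain rule give
$$
L_N=\mathrm{KL}(P_{X_{1:N}}\|Q_{X_{1:N}})
\le O(1)+\sum_{t=0}^{N-1}I(V_t;X_{1:t},B_{<t}\mid B_t).
$$
Each summand is at most $\Delta$, since $B_{<t}$ is generated from $(X_{1:t},B_t)$ and independent noise. Thus $L_N\le N\Delta+O(1)$. Combine this with (8) and take $\eta$ small. ∎

### B.5 Comparison with Linear Compressors

We prove (3). Run $Z^\circ$ and $G$ side by side as a single compressor, whose regret is at most $D(G)$. Apply Proposition 1 to this compressor and drop the components of $G$ from the first two arguments of each information term. Lemma 2(d,a) then gives
$$
\begin{aligned}
D(G)&\ge\sum_{v\in\mathcal C}I(U_v;O_v\mid Z_v^\circ,G_v)\\
&\ge\sum_{v\in\mathcal C}(\Delta_v-r\lambda_v)
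\ge\Big(1-\frac r{R+1}\Big)D(Z^\circ).
\end{aligned}
$$
Here $U_v,O_v,\Delta_v,\lambda_v$ belong to the run of Algorithm 2.

Finally, $Z_v^\circ$ equals $Z_v$ plus noise independent of the data, and the noises of sibling subtrees are independent. Data processing at each merge gives $D(Z)\le D(Z^\circ)$. ∎

### B.6 From Gaussian Compressors to Small Width

**Lemma 8.** Suppose a Gaussian compressor $G$ has $e(G_v;X_v)\le w$ on $\mathcal C$. For every integer $k$ with $k+1>w$, some linear compressor $Z$ of width $k$ satisfies
$$
D(Z)\le c_kD(G),\qquad c_k=\frac{k+1}{k+1-w}.
$$

*Proof.* A *test* at $v$ is a variable $V$, jointly Gaussian with $X_v$, such that $I(X_v;V)<\infty$. We take $(X_v,V)$ independent of the private randomness in the subtree of $v$.

Let $D_v$ be the regret of the merges in that subtree, including the merge at $v$. Define
$$
L_v(Z;V)=D_v(Z)+I(X_v;V\mid Z_v).
$$
Define $L_v^-$ in the same way using the state before compression.

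We prove by induction that every test $V$ admits a linear compressor of width $k$ on the subtree with
$$
L_v(Z;V)\le c_kL_v(G;V).
$$
Both sides vanish at a leaf. At the root, the empty test gives the lemma.

**Step 1: Merging.** Fix a test $B$ at $v$ and call the children $1,2$. For outputs $A_i$ of independent channels from $X_i$, put
$$
\ell_1(A_1;A_2)=I(X_1;B,A_2\mid A_1),\qquad
\ell_2(A_2;A_1)=I(X_2;B,A_1\mid A_2).
$$
Let $g(A_1,A_2)$ be the drop in total correlation from $(X_1,X_2,B)$ to $(A_1,A_2,B)$. Making the replacements in either order gives
$$
g(A_1,A_2)=\ell_1(A_1;X_2)+\ell_2(A_2;A_1)
=\ell_2(A_2;X_1)+\ell_1(A_1;A_2). \tag{9}
$$
Also, $L_v^-(Z;B)=D_1(Z)+D_2(Z)+g(Z_1,Z_2)$.

Apply the induction hypothesis first at child 1 with the test $(B,G_2)$. Then apply it at child 2 with the test $(B,Z_1)$. We get
$$
\begin{aligned}
D_1(Z)+\ell_1(Z_1;G_2)&\le c_k\big[D_1(G)+\ell_1(G_1;G_2)\big],\\
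D_2(Z)+\ell_2(Z_2;Z_1)&\le c_k\big[D_2(G)+\ell_2(G_2;Z_1)\big].
\end{aligned}
$$
By (9) for the pair $(Z_1,G_2)$, and by data processing,
$$
s:=\ell_1(Z_1;X_2)-\ell_1(Z_1;G_2)
=\ell_2(G_2;X_1)-\ell_2(G_2;Z_1)\ge0.
$$
The sum of the two inductive inequalities reads
$$
L_v^-(Z;B)-s\le c_k\big[L_v^-(G;B)-s\big].
$$
Since $c_k\ge1$, it follows that $L_v^-(Z;B)\le c_kL_v^-(G;B)$. If $v\notin\mathcal C$, take $B=V$ and the induction step is complete.

**Step 2: Compressing.** If $v\in\mathcal C$, let $B=\operatorname{Shrink}_k(V;X_v)$, with loss $\Delta$. Apply Step 1 to $B$ and set $Z_v=\mathbb E[B\mid Z_1,Z_2]$. This state has at most $k$ coordinates and loses no information about $B$. Hence
$$
L_v(Z;V)\le L_v^-(Z;B)+\Delta.
$$
On the other hand, Lemma 2(a,c) gives
$$
L_v(G;V)=L_v(G;B)+\Delta-I(G_v;V\mid B)
\ge L_v^-(G;B)+\Delta/c_k.
$$
Together with Step 1, these inequalities complete the induction. ∎

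### B.7 From Nonlinear to Gaussian Compressors

**Lemma 9.** On a Gaussian predictive tree, every compressor $W$ of budget $b$ admits a Gaussian compressor $G$ with
$$
D(G)\le2D(W),\qquad e(G_v;X_v)\le\frac{2b}{1-\theta^2}\quad(v\in\mathcal C).
$$

*Proof.* **Step 1: Error covariances.** For inference about a nondegenerate Gaussian $X$, every test is equivalent to $J^{1/2}X+N$, with $N$ standard normal. Call $J\succeq0$ the *precision* of the test. For a channel output $W$ of $X$, define
$$
m_W(J)=\mathbb E\operatorname{Cov}(X\mid W,J^{1/2}X+N),
\qquad K_J(C)=(I+CJ)^{-1}C.
$$
For invertible $C$, we have $K_J(C)=(C^{-1}+J)^{-1}$. The map $K_J$ is a bijection from the positive semidefinite cone onto $\{E\succeq0:J^{1/2}EJ^{1/2}\prec I\}$. It and its inverse are monotone; singular matrices are covered by continuity.

A test of precision $J+J'$ is equivalent to two tests, of precisions $J$ and $J'$, with independent noises. Using the second to make the best linear correction to the estimate from $W$ and the first shows that
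$$
m_W(J+J')\preceq K_{J'}(m_W(J)).
$$
Equality holds for Gaussian channels. Therefore, if $G$ is Gaussian,
$$
m_G(J')\preceq m_W(J')
\quad\Longrightarrow\quad
m_G(J)\preceq m_W(J)\ \text{ for all }0\preceq J\preceq J'. \tag{10}
$$

**Step 2: Separating variables.** Let $u$ be a non-root node of the binary tree, other than the target leaf. If its parent is one of the merges replacing $a$, put $H_u=S_a$, where $S_\rho=Y_\rho$. Let $J_u$ be the precision of $H_u$ as a test of $X_u$. It is finite because the input noises are nondegenerate.

The Markov property gives two facts.

- The data of the sibling of $u$ are independent of $X_u$ given $H_u$.
- At an internal non-root node $v$, we have $H_{v_1}=H_{v_2}$. Given this variable, $X_{v_1}$, $X_{v_2}$ and $H_v$ are independent.

**Step 3: Recursive construction.** We construct $G$ so that
$$
m_{G_u}(J_u)\preceq m_{W_u}(J_u),\quad\text{with equality for }u\in\mathcal C. \tag{11}
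$$
Both sides vanish at leaves. At an internal non-root node $v$, put $\widetilde U=(G_{v_1},G_{v_2})$. Let $J'\succeq J_v$ be the precision of $H_{v_1}$ as a test of $X_v$. Conditional independence gives
$$
m_{\widetilde U}(J')
=m_{G_{v_1}}(J_{v_1})\oplus m_{G_{v_2}}(J_{v_2})
\preceq m_{U_v}(J')\preceq m_{W_v}(J').
$$
By (10), $m_{\widetilde U}(J_v)\preceq m_{W_v}(J_v)$. This proves (11) when $v\notin\mathcal C$.

For $v\in\mathcal C$, put
$$
\Sigma=\operatorname{Cov}(X_v),\qquad C^-=\operatorname{Cov}(X_v\mid\widetilde U),\qquad C=K_{J_v}^{-1}(m_{W_v}(J_v)).
$$
Then $C^-\preceq C\preceq\Sigma$. So $\mathbb E[X_v\mid\widetilde U]$ has the law of a sum of independent Gaussians with covariances $\Sigma-C$ and $C-C^-$. Sample the first summand conditionally on their sum, and call it $G_v$. This is a Gaussian channel from $\widetilde U$ with $\operatorname{Cov}(X_v\mid G_v)=C$, which gives equality in (11).

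**Step 4: Regret.** For a test $V$ of precision $J$, the I-MMSE formula (Guo et al., 2005), applied conditionally on $W$, states that
$$
I(X;V\mid W)=\tfrac12\int_0^1\operatorname{tr}\big(J\,m_W(sJ)\big)\,ds.
$$
The sibling's data have precision at most $J_u$. Thus (10) and (11) give, at every merge with children $1,2$,
$$
I(X_1;X_2\mid G_i)\le I(X_1;X_2\mid W_i),\qquad i=1,2.
$$
For the target leaf both sides are zero. The chain rule and data processing now yield
$$
\begin{aligned}
I(X_1;X_2)-I(G_1;G_2)
&\le I(X_1;X_2\mid G_1)+I(X_1;X_2\mid G_2)\\
&\le I(X_1;X_2\mid W_1)+I(X_1;X_2\mid W_2)\\
&\le2\big[I(X_1;X_2)-I(W_1;W_2)\big].
\end{aligned}
$$
Summing proves $D(G)\le2D(W)$.

**Step 5: Effective dimension.** Fix $v\in\mathcal C$, whiten $X_v$, and put $J=J_v$ and $E=m_{W_v}(J)$. The definition of $\theta$ gives $I+J\preceq(1-\theta^2)^{-1}I$. Gaussian maximum entropy gives
$$
\operatorname{tr}\big[I-(I+J)E\big]\le-\log\det\big((I+J)E\big)
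\le2I(X_v;W_v\mid H_v)\le2b.
$$
In particular, $E\succ0$. By equality in (11), $G_v$ has a finite precision $\Lambda$, and $E=(I+J+\Lambda)^{-1}$. Therefore
$$
2b\ge\operatorname{tr}\big[\Lambda(I+J+\Lambda)^{-1}\big]
\ge(1-\theta^2)\operatorname{tr}\big[\Lambda(I+\Lambda)^{-1}\big]
=(1-\theta^2)\,e(G_v;X_v).
$$
This proves the lemma. ∎

### B.8 Completion of the Proof of Theorem 5

Put $\alpha=\sqrt{w/(R+1)}$. If $b=0$, the linear compressor of width zero has the same regret as $W$, and (3) suffices. Assume $b>0$.

**Case (i).** Take $k=\lfloor w/\alpha\rfloor$. Lemmas 9 and 8 give a linear compressor of width $k\le\alpha(R+1)$ with regret at most $2D(W)/(1-\alpha)$. Applying (3) proves (4).

**Case (ii).** Take $k=\lfloor2b/\alpha\rfloor$. At each internal node, call a child with the most leaves *heavy* and the other child *light*. The heavy edges partition the tree into paths, and each node lies below at most $\log_2n$ light edges.

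View each heavy path as a sequence. Its first input is its bottom leaf, and its later inputs are the data $X_u$ of its light children. The states of $W$ form a sequence compressor of budget $b$, whose regret is at most the sum of the summands of $D(W)$ on that path.

Apply Theorem 3 with width $k$, keeping the bottom leaf uncompressed. Identity (7) still holds in that case, with $B_1=V_1$ and $\Delta_1=0$. We obtain linear states $\zeta_j$ whose regret is within a factor $1/(1-\alpha)$ of that sum.

A light leaf supplies its raw data. If a light child $u$ is internal, its heavy sibling is also internal, so the preceding state $\zeta_{j-1}$ has at most $k$ coordinates. Two linear functions of $X_u$ then suffice:

- its contribution to the update of $\zeta_j$;
- the conditional mean $\mathbb E[\zeta_{j-1}\mid X_u]$, which has the same information about $\zeta_{j-1}$ as $X_u$.

These functions have at most $2k$ coordinates in total. They can be computed by carrying partial sums up the subtree of $u$.

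The resulting tree compressor has width at most $k(1+2\log_2n)\le\alpha(R+1)$. Summing over paths, its regret is at most $D(W)/(1-\alpha)$. Applying (3) proves (4). ∎

### B.9 Proof of Proposition 7

**Part (a).** Take two observations in $\mathbb R^{2R}$, made of independent coordinate pairs with correlation $\sigma$. By interlacing, every linear state of width $R$ has regret at least
$$
-\tfrac R2\log(1-\sigma^2)\sim R\sigma^2/2\qquad(\sigma\to0).
$$
Now add independent Gaussian noise to the first observation so that each output coordinate has squared correlation $1-e^{-b/R}$ with its input. This state has budget $b$ and regret asymptotic to $R\sigma^2e^{-b/R}$. Hence $C\ge\frac12e^{b/R}$, which proves (a).

**Part (b).** Take a path on which every event equals $Y=(Y^0,\dots,Y^R)\sim N(0,I)$, and put $\tau=N^{-1/2}$. The first input is $\sqrt{2\tau}\,(Y^1,\dots,Y^R)$ plus standard noise. Each of the next $N$ inputs is $\sqrt\tau\,Y^0$ plus independent standard noise.

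At every step, each of the first $R$ coordinates has strictly more canonical information than the new input. The greedy rule therefore keeps those coordinates and discards every observation of $Y^0$. Its root loss is $\frac12\log(1+\sqrt N)$, which tends to infinity.

A compressor of width one can discard the first input and keep the sum of the others. By Proposition 1, its regret is $\frac R2\log(1+2/\sqrt N)$, which tends to zero. ∎
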